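\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Rey}{\mathsf{Re}}
\newcommand{\osc}{\operatorname{osc}_h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\Z}{\mathbb Z}

\title{Gain and Resolution Thresholds for Interpolated Discrepancy\\ Data Assimilation on Tilted Sensor Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated Discrepancy Data Assimilation (IDDA) inserts the interpolated observation error into the nonlinear term of a model. For Lipschitz nonlinearities, a nudging gain of order $h^2$ suffices, where $h$ is the sensor spacing. We show that this advantage over standard nudging can be reversed for the periodic two-dimensional Navier--Stokes equations. Vorticity is observed on a fine square lattice tilted relative to the flow. The interpolant is a bicubic spline, with a tilt of $45^\circ$, or Wendland's $C^2$ radial basis function with sufficiently wide support, with a tilt of $\arctan(1/q)$ for a large integer $q$. For a uniform current of speed $U$ with viscosity $\mu\ll Uh$ and no artificial diffusion, the gain needed for stability has exact order $U/h$. Standard nudging is stable at every positive gain. Artificial diffusion of the discrepancy can turn a stable IDDA scheme into an unstable one. IDDA also destabilizes a globally attracting Kolmogorov flow with Reynolds number $\Rey$ of order $1/h$, for all gains up to a prescribed multiple of $\mu/h^2$, and then fails for a generic initial guess. A matching convergence theorem shows that, for such gains and without artificial diffusion, the worst-case number of sensors on these lattices has order $\Rey^2$. Standard nudging recovers the same Kolmogorov flows with $O(\Rey\log\Rey)$ sensors.
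\end{abstract}

\section{Introduction}\label{sec:intro}

In the atmosphere and the ocean, a disturbance is carried from one sensor to the next long before it diffuses across the gap between them. With flow speed $U$, sensor spacing $h$ and viscosity $\mu$, the sensor P\'eclet number $Uh/\mu$ is large. A data assimilation method intended for sparse networks has to remain stable in this regime.

The nudging method of Azouani, Olson, and Titi (AOT) adds the interpolated model--data mismatch to the equation as a force~\cite{AOT}. For the periodic two-dimensional Navier--Stokes equations it needs $O(G\log G)$ velocity observations, where $G$ is the Grashof number. Observations can also be placed directly in the nonlinear term. For Fourier data, $O(G)$ modes then suffice~\cite{OT}, and the resulting scheme is the infinite-gain limit of nudging~\cite{CFMV}. General interpolants can be inserted at discrete times after spectral filtering~\cite{COT}.

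Wu, Godinez, Gyrya, and Hyman~\cite{WGGH} combined insertion and nudging in \emph{Interpolated Discrepancy Data Assimilation} (IDDA). If the nonlinearity has Lipschitz constant $L$ in $L^2$ and the interpolant satisfies an $H^1$ error bound, they prove exponential convergence for gains $\lambda$ in the window
\begin{equation}\label{eq:window}
L^2h^2/\mu\ \lesssim\ \lambda\ \lesssim\ \mu/h^2 .
\end{equation}
The corresponding lower limit for AOT has order $L$. They propose artificial diffusion of the discrepancy for small $\mu$, report good results for Navier--Stokes flow with $C^2$ radial basis functions, and leave the sharpness of their conditions open. Advection is not Lipschitz in $L^2$, so their theorem does not determine how much of~\eqref{eq:window} survives for fluid equations.

Existing obstructions concern other settings. Titi and Victor~\cite{TV} showed that nudging fails for certain non-dissipative systems. Carlson~\cite{Carlson} obtained a sharp minimal gain for a class of nudged systems with Lipschitz coupling between observed and unobserved components. We are not aware of an earlier necessary condition on the gain or resolution of IDDA.

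We determine both thresholds, up to constants, for spline and radial basis interpolation on suitably tilted fine lattices. Without artificial diffusion, a uniform current at large P\'eclet number requires $\lambda\gtrsim U/h$, and a gain of this order suffices for stability (Theorem~\ref{thm:current}). Thus refining the network raises the required gain. If $\lambda=O(\mu/h^2)$, as in~\eqref{eq:window}, IDDA destabilizes a Kolmogorov flow at every sufficiently large fixed P\'eclet number once $h$ is small (Theorem~\ref{thm:kolmogorov}). The model would converge to this flow without any observations~\cite{Marchioro}, so the failure is caused by the assimilation. Theorem~\ref{thm:upper} gives convergence at small P\'eclet number, and Corollary~\ref{cor:count} gives the resulting sensor count.

The mechanism is aliasing. Our dispersion relation is a sum over aliases, like that of the finite-grid instability in plasma simulation~\cite{Langdon,BC}, and the growth is induced by dissipation, in the sense surveyed in~\cite{KM}. For Kolmogorov flow the operator is non-normal, and instability with frozen coefficients does not imply an unstable eigenvalue. We combine a determinant limit of Kac--Murdock--Szeg\H{o} type~\cite{KMS} with an idea from Toeplitz theory~\cite{Hirschman}: eigenvalues must accumulate wherever the limiting log-determinant cannot be continued analytically.

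Section~\ref{sec:theory} proves the main results under three assumptions on the interpolant. Section~\ref{sec:examples} verifies the assumptions. Section~\ref{sec:limits} discusses limitations, Section~\ref{sec:summary} concludes, and Appendix~\ref{sec:AOT} treats AOT with the same data.

\section{Data Assimilation on a Sensor Lattice}\label{sec:theory}

On $(\mathbb R/2\pi\Z)^2$, with $\bx=(x,y)$, let the reference vorticity be a smooth solution of
\[
\omega_t+\bu[\omega]\cdot\nabla\omega=\mu\Delta\omega+g,\qquad \bu[\omega]=\bar\bu+\bv[\omega].
\]
The force $g$ and the constant mean current $\bar\bu$ are known. Here $\bv[\omega]=(\Psi_y,-\Psi_x)$, where $-\Delta\Psi$ is $\omega$ minus its mean. Let $\zeta$ be the assimilated vorticity, $d=\omega-\zeta$ the error, and $\tilde d=I_hd$ its interpolant. The two schemes compared in~\cite{WGGH}, with $g$ and $\bar\bu$ included, are
\begin{align*}
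\text{AOT:}\quad&\zeta_t+\bu[\zeta]\cdot\nabla\zeta=\mu\Delta\zeta+g+\lambda\tilde d,\\
\text{IDDA:}\quad&\zeta_t+\bu[\zeta+\tilde d]\cdot\nabla(\zeta+\tilde d)=\mu\Delta\zeta+g+\lambda\tilde d-\eta\Delta\tilde d,
\end{align*}
where $\eta\ge0$ is the artificial diffusion. With $w=d-I_hd$, the IDDA error satisfies
\begin{equation}\label{eq:error}
d_t=\mu\Delta d-(\lambda-\eta\Delta)I_hd-\nabla\cdot\big(\bu[\omega]w+\bv[w]\omega-\bv[w]w\big).
\end{equation}
For a steady reference flow, we call a scheme \emph{stable} if all eigenvalues of its linearization at $d=0$ have negative real part, and \emph{unstable} if one has positive real part.

\subsection{Assumptions on the Interpolant}

Fix an integer $q\ge1$ and put $r=\sqrt{1+q^2}$ and $\ell=2\pi/r$. Let $\Gamma$ be the unit square lattice generated by $(1,q)/r$ and $(q,-1)/r$, and let $\Gamma^*=2\pi\Gamma$ be its dual. The first coordinates of $\Gamma^*$ form $\ell\Z$, and its points on the vertical axis form $\{0\}\times2\pi r\Z$. We always take $h=\ell/n$ with $n$ a positive integer. Then $h\Gamma$ is a periodic set of $N_s=(2\pi/h)^2$ sensors. The interpolant $I_hv$ is the periodic combination of the translates $\phi(\bx/h-j)$, $j\in\Gamma$, that agrees with $v$ at the sensors.

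\begin{assumption}[Kernel]\label{as:kernel}
The kernel $\phi$ is real, even, continuous and compactly supported, with $\hat\phi\ge0$ and $\hat\phi(0)>0$. For all $\theta\in\mathbb R^2$ and $T\ge1$,
\[
\sum_{\xi\in\theta+\Gamma^*}\hat\phi(\xi)>0,\qquad
\sum_{\xi\in\theta+\Gamma^*,\ |\xi|>T}\hat\phi(\xi)\le CT^{-3}.
\]
\end{assumption}

Unmarked sums below run over an alias class $\xi\in\theta+\Gamma^*$, with $\theta=(\alpha,\beta)$. For $\theta\in h\Z^2$, Poisson summation gives
\[
I_he^{i\theta\cdot\bx/h}=\sum a(\xi)e^{i\xi\cdot\bx/h},\qquad
a(\xi)=\frac{\hat\phi(\xi)}{\sum_{m\in\Gamma^*}\hat\phi(\xi+m)} .
\]
We have $\sum a=1$ and $b^2:=\sup_\theta\sum a|\xi|^2<\infty$. The range of $I_h$ lies in $C^2\cap H^{5/2}$. Define
\[
M_\theta(z)=\sum\frac{a(\xi)}{\xi_1-z},\qquad N_\theta(z)=\sum\frac{a(\xi)|\xi|^2}{\xi_1-z}.
\]
Both functions have period $2\pi r$ in $\beta$. Put $p_\theta(\bx)=\sum_{j\in\Gamma}e^{i\theta\cdot j}\phi(\bx-j)=\sum\hat\phi(\xi)e^{i\xi\cdot\bx}$. Termwise integration gives
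\begin{equation}\label{eq:realspace}
M_\theta(z)=\frac{i}{(e^{i(\alpha-z)r}-1)\,p_\theta(0)}\int_0^re^{-izx}p_\theta(x,0)\,dx .
\end{equation}
The same formula with $-\Delta p_\theta$ under the integral gives $N_\theta$. Since $\phi$ has compact support, both functions are analytic in $(\theta,z)$ when $\alpha-z\notin\ell\Z$.

\begin{assumption}[Alias Resonance]\label{as:res}
There is $\alpha_*\in(0,\ell)$ such that $M_{(\alpha,\beta)}(0)>0$ for all $\alpha\in(0,\alpha_*)$ and all $\beta$. The function $\beta\mapsto M_{(\alpha_*,\beta)}(0)$ vanishes somewhere but not everywhere, and $N_{(\alpha_*,\beta)}(0)>0$ at each of its zeros.
\end{assumption}

\begin{assumption}[Approximation]\label{as:approx}
There is $C_0$, independent of $h$, such that every continuous $v$ satisfies
\[
\|v-I_hv\|_\infty\le\tfrac14\|v\|_\infty+C_0\osc v,\qquad \osc v=\sup_{|\bx-\bx'|\le h}|v(\bx)-v(\bx')| .
\]
\end{assumption}

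Constants may depend on $\phi$ and $q$. We first show that an unstable eigenvalue rules out convergence of the nonlinear scheme for a generic initial guess.

\begin{lemma}[Generic Failure]\label{lem:generic}
Let Assumption~\ref{as:kernel} hold, and let IDDA be unstable at a steady flow. Then the initial errors for which the solution of~\eqref{eq:error} is global and $\|d(t)\|_\infty\to0$ form a meagre subset of $H^{3/2}$.
\end{lemma}

\begin{proof}
The terms after $\mu\Delta d$ in~\eqref{eq:error} define a smooth map $H^{3/2}\to H^{1/2}$. They therefore generate a smooth local semiflow $S_t$ on $H^{3/2}$, whose linearized generator has compact resolvent~\cite[Chapter 3]{Henry}. If $d\to0$ uniformly, Duhamel's formula gives $d\to0$ in $C^{3/4}$ and then in $H^{3/2}$.

Let $P\ne0$ be the spectral projection for the eigenvalues with positive real part. In an adapted norm, $DS_1(0)$ maps the cone $\|Pv\|>\|(1-P)v\|$ strictly into itself and expands $\|Pv\|$ by a factor greater than one. The same holds for differences of $S_1$-orbits in a small closed ball about $0$. Let $\mathcal W$ be the closed set of points whose orbits stay in this ball. No difference of two points of $\mathcal W$ lies in the cone.

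The convergent data lie in $\bigcup_kS_k^{-1}(\mathcal W)$, and each of these sets is relatively closed in the open domain of $S_k$. At an interior point of one of them, the range of $DS_k$ would miss the open cone. But this range is dense. Indeed, the variational equation is $v_t=\mu\Delta v+\mathcal K(t)v$, with $\mathcal K(t):H^{3/2}\to H^{1/2}$ uniformly bounded on $[0,k]$. After time reversal, solutions of its adjoint satisfy $\|v_t-\mu\Delta v\|_{H^{-3/2}}\le C\|v\|_{H^{-1/2}}$. Such a solution cannot reach zero unless it is identically zero, by backward uniqueness~\cite[Section III.6]{Temam}. Hence each $S_k^{-1}(\mathcal W)$ is nowhere dense.
\end{proof}

\subsection{The Dispersion Relation}

In this subsection Assumptions~\ref{as:kernel} and~\ref{as:res} hold. Measure length in units of $h$ and time in units of $h^2/\mu$, and set
\[
R=Uh/\mu,\qquad \Lambda=\lambda h^2/\mu,\qquad \nu=1+\eta/\mu .
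\]
For $\omega=0$ and $\bar\bu=(U,0)$, each alias class is invariant under the linearization. On one class, the eigenvalue problem is
\begin{equation}\label{eq:eig}
(s+iR\xi_1+|\xi|^2)\,d_\xi=\big(iR\xi_1-\Lambda-(\nu-1)|\xi|^2\big)\,a(\xi)\sum_{\xi'}d_{\xi'} .
\end{equation}
Solving for $d_\xi$ and summing shows that $s$, with $\Re s>0$, is an eigenvalue exactly when $f(s,R,\theta)=0$, where
\[
f(s,V,\theta)=\sum a(\xi)\frac{s+\Lambda+\nu|\xi|^2}{s+iV\xi_1+|\xi|^2}.
\]

We need an expansion for large $V$. Let $\varrho=\frac14\operatorname{dist}(\alpha_*,\ell\Z)$, $z=is/V$ and $\tau=\nu/(s+\Lambda)$. Suppose that $|\alpha-\alpha_*|\le\varrho$, $|z|\le\varrho$, $|V|\ge1$ and $|\Im V|\le|\Re V|$. Then $f=\frac{s+\Lambda}{iV}W$, where
\begin{equation}\label{eq:expand}
W=\sum a\,\frac{1+\tau|\xi|^2}{\xi_1-z-i|\xi|^2/V}
=M_\theta(z)+\tau N_\theta(z)+\frac iVN_\theta'(z)+O\big(|V|^{-3/2}+|\tau||V|^{-1/2}\big).
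\end{equation}
To see this, note that $|\xi_1|\ge3\varrho$, so all denominators have modulus at least $\varrho$. The remainder is therefore at most $C(|V|^{-1}+|\tau|)\sum a|\xi|^2\min(1,|\xi|^2/|V|)$. The last sum is $O(|V|^{-1/2})$, by the tail bound applied to dyadic shells.

In this region $M_\theta$, $N_\theta$ and their derivatives are uniformly bounded, and $M_\theta'(z)=\sum a/(\xi_1-z)^2\ge c>0$ for real $z$. By Assumption~\ref{as:res} and compactness, there is $\kappa>0$ such that for every sufficiently small $\delta_1\le\varrho/2$,
\begin{equation}\label{eq:kappa}
|\alpha-\alpha_*|\le\delta_1,\quad 0<\delta\le\delta_1,\quad M_\theta(-\delta)=0
\quad\Longrightarrow\quad N_\theta(-\delta)\ge\kappa M_\theta'(-\delta).
\end{equation}

\begin{lemma}[Unstable Root]\label{lem:root}
If $\delta_1$ is small enough, the following holds. Let $\theta,\delta$ satisfy the hypotheses of~\eqref{eq:kappa}. If $1\le\nu\le\delta^3V$ and $0\le\Lambda\le\delta V\sqrt\nu$, then $f(\cdot,V,\theta)$ has a zero with $\Re s\ge1$.
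\end{lemma}

\begin{proof}
Regard $W$ and $\tau=\nu/(\Lambda-iVz)$ as functions of $z$. Put
\[
\tau_0=\tau(-\delta),\qquad \chi=-\Im\tau_0=\frac{\nu V\delta}{\Lambda^2+V^2\delta^2}.
\]
The hypotheses give
\[
\chi\le|\tau_0|\le\delta^2,\qquad |\tau_0|^2=\frac{\nu\chi}{V\delta}\le\delta^2\chi,\qquad \frac1V\le2\delta\chi .
\]
Let $z_1=-\delta-\tau_0N_\theta(-\delta)/M_\theta'(-\delta)$, so that $\Im z_1\ge\kappa\chi$. On the disc $|z-z_1|\le\kappa\chi/2$ we have $|z+\delta|\le C|\tau_0|\le\delta/2$. Hence $|\tau-\tau_0|\le C|\tau_0|^2/\delta\le C\delta\chi$. By~\eqref{eq:expand} and Taylor's formula,
\[
|W-M_\theta'(-\delta)(z-z_1)|\le C\big(V^{-1}+|\tau_0|^2+\delta\chi\big)\le C\delta\chi .
\]
For small $\delta_1$, Rouch\'e's theorem gives a zero in the disc. At this zero, $\Re s=V\Im z\ge V\kappa\chi/2\ge\kappa/(4\delta)\ge1$.
\end{proof}

Fix such a $\delta_1$. For $\alpha_0<\alpha_*$ close to $\alpha_*$, define
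\begin{equation}\label{eq:delta0}
\delta_0=\min\{\delta\in[0,\delta_1]:\ M_{(\alpha_0,\beta)}(-\delta)=0\text{ for some }\beta\},
\end{equation}
and let $\beta_0$ attain the minimum. The function $M_{(\alpha_0,\beta)}$ is increasing and is positive at $0$, so any zero in $[-\delta_1,\delta_1]$ is negative. The implicit function theorem, applied at a zero from Assumption~\ref{as:res}, shows that the set in~\eqref{eq:delta0} is nonempty and that $0<\delta_0\to0$ as $\alpha_0\uparrow\alpha_*$. We always take $\alpha_*-\alpha_0$ and $\delta_0$ smaller than $\delta_1/2$.

\begin{lemma}[Zero-Free Region]\label{lem:free}
Let $\sigma(\Theta)=2+4\nu^2b^2(1+b\Theta+b^2)^2$. If $V$ is real, $|V|\le\Theta|s|$ and $\Re s\ge\sigma(\Theta)$, then $|f(s,V,\theta)|\ge2b^2/|s|$.
\end{lemma}

\begin{proof}
Write $D=s+iV\xi_1+|\xi|^2$ and $\mathcal E=\Re\sum a/D=\sum a(\Re s+|\xi|^2)/|D|^2$. Cauchy--Schwarz gives $|\sum a|\xi|^2/D|\le b\sqrt{\mathcal E}$, so $|f|\ge|s|\mathcal E-\nu b\sqrt{\mathcal E}$. By Jensen's inequality,
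\[
\mathcal E\ge\frac{\Re s}{(\sum a|D|)^2}\ge\frac{\Re s}{|s|^2(1+b\Theta+b^2)^2}\ge\frac{4\nu^2b^2}{|s|^2}.
\]
Therefore $|f|\ge|s|\mathcal E/2\ge2b^2/|s|$.
\end{proof}

\subsection{The Critical Gain for a Uniform Current}

\begin{theorem}[Critical Gain]\label{thm:current}
Let Assumptions~\ref{as:kernel} and~\ref{as:res} hold, and take $\omega=g=0$ and $\bar\bu=(U,0)$ with $U>0$. There are $K,h_0>0$, depending only on $\phi$ and $q$, with the following properties.
\begin{enumerate}
\item[(a)] IDDA has an eigenvalue with real part at least $\mu/h^2$ if
\[
h\le h_0,\qquad \mu+\eta\le\frac{Uh}K,\qquad 0\le\lambda\le\frac U{Kh}\sqrt{1+\eta/\mu}.
\]
\item[(b)] IDDA is stable if $\lambda\ge K(U/h)(1+\eta/\mu)$.
\item[(c)] AOT is stable for every $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Instability.} Fix $\alpha_0$ as in~\eqref{eq:delta0}, and let $\theta$ be a point of $h\Z^2$ nearest to $(\alpha_0,\beta_0)$. For small $h$, $M_\theta$ has a zero $-\delta$ with $\delta_0/2\le\delta\le2\delta_0$. The hypotheses of (a) say that $\nu\le R/K$ and $\Lambda\le R\sqrt\nu/K$. Lemma~\ref{lem:root} applies with $V=R$ when $K\ge(2/\delta_0)^3$.

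\textbf{Stability of IDDA.} Let $\Lambda>0$, and suppose that~\eqref{eq:eig} has a nonzero solution with $\Re s\ge0$. The factor on the left can vanish only when $s=0$ and $\xi=0$. If $\sum d_\xi=0$, then $d_\xi=0$ for all $\xi\ne0$, and so $d=0$. We may thus normalize $\sum d_\xi=1$. Since $\Lambda a(0)>0$, the factor never vanishes, and $|d_\xi|\le Ca(\xi)$.

Use the inner product $\langle v,v'\rangle=\sum_{a(\xi)>0}v_\xi\overline{v'_\xi}/a(\xi)$. The sequence $a$ is a unit vector orthogonal to $w=d-a$, and~\eqref{eq:eig} becomes
\[
s(w+a)+iR\xi_1w+|\xi|^2(w+\nu a)+\Lambda a=0 .
\]
Pairing with $w$ and taking real parts gives $\||\xi|w\|\le\nu b$. Pairing with $w+\nu a$ gives
\[
\nu\Lambda\le-\nu\Re\langle iR\xi_1w,a\rangle\le\nu R\||\xi|w\| .
\]
Hence $\Lambda\le bR\nu$, which proves (b) for $K>b$.

\textbf{Stability of AOT.} With the same normalization, the eigenvalue equation is $(s+iR\xi_1+|\xi|^2)d+\Lambda a=0$. Pairing with $d$ gives $\Re s\,\|d\|^2+\||\xi|d\|^2+\Lambda=0$, which is impossible for $\Re s\ge0$.
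\end{proof}

\subsection{Instability of Kolmogorov Flow}

We now remove the mean current and consider the steady solution
\begin{equation}\label{eq:kolm}
\bar\bu=0,\qquad \omega=U\sin y,\qquad \bu=(U\cos y,0),\qquad g=\mu U\sin y .
\end{equation}
For all $U$ and $\mu$, it attracts every Navier--Stokes solution with this force and zero mean velocity~\cite{Marchioro}.

\begin{theorem}[Destabilization of an Attracting Flow]\label{thm:kolmogorov}
Let Assumptions~\ref{as:kernel} and~\ref{as:res} hold. Fix $B\ge0$ and the ratio $\eta/\mu\ge0$. There is $K$ such that for every $K'\ge K$ there is $h_0>0$ with the following property. If
\[
h\le h_0,\qquad K\le Uh/\mu\le K',\qquad 0\le\lambda\le B\mu/h^2,
\]
then the linearization of IDDA at~\eqref{eq:kolm} has an eigenvalue with real part greater than $\mu/h^2$.
\end{theorem}

\begin{proof}
\textbf{Choice of frequency.} Let $\mathcal B$ be the compact set of $\beta\in\mathbb R/2\pi r\Z$ for which $M=M_{(\alpha_0,\beta)}$ has a zero $-\delta(\beta)$ in $[-\delta_1,0]$. With $N=N_{(\alpha_0,\beta)}$ and $\delta=\delta(\beta)$, put
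\[
\gamma(\beta)=\frac{\nu N(-\delta)-\delta N'(-\delta)}{\delta M'(-\delta)} .
\]
Both $\delta$ and $\gamma$ are real and analytic near $\mathcal B$, and $\gamma\ge\kappa/\delta-C$ by~\eqref{eq:kappa}. Let $\sigma_1=\sigma(2/\delta_1)$. By Assumption~\ref{as:res}, we can fix $\alpha_0$ so close to $\alpha_*$ that $\gamma(\beta_0)\ge\sigma_1+1$ and $\beta\mapsto M_{(\alpha_0,\beta)}(-\delta_0)$ is not identically zero. Analyticity then shows that $Z=\{\beta\in\mathcal B:\delta(\beta)=\delta_0\}$ is finite and that, for some integer $m\ge1$,
\begin{equation}\label{eq:order}
\delta(\beta)-\delta_0\ge c\operatorname{dist}(\beta,Z)^m\qquad(\beta\in\mathcal B).
\end{equation}

If the conclusion fails for some $K\le K'$, there is a sequence $h\to0$ with $R_h\to R\ge K$ and $\Lambda_h\to\Lambda\in[0,B]$, along which no eigenvalue has $\Re s>1$ in rescaled time. We show that this is impossible for large $R$. From now on constants may depend on $\alpha_0$, $\nu$ and $B$, but not on $R$, $\Lambda$ or $h$.

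\textbf{Reduction to a determinant.} Choose $\alpha_h\in h\Z$ with $\alpha_h\to\alpha_0$. The linearized advection term is $U\cos y\,\partial_x(1+\Delta^{-1})w$. Hence the linearization preserves the space of square-summable Fourier coefficients indexed by $\xi\in(\alpha_h+\ell\Z)\times h\Z$. These frequencies form $n_h=2\pi r/h$ alias classes, represented by $(\alpha_h,\beta)$ with $\beta\in h\Z/2\pi r\Z$.

Let $A$ be multiplication by $|\xi|^2$, and let $\mathsf C$ be the average of the two shifts $\xi_2\mapsto\xi_2\pm h$. Let $J$ sum a sequence over each class, and let $E$ distribute a value over its class with the weights $a(\xi)$. Then $I_h=EJ$, and the linearization is $-A-T+YJ$, where
\[
T=iR_h\mathsf C\,\xi_1(1-h^2A^{-1}),\qquad Y=\big(T-\Lambda_h-(\nu-1)A\big)E .
\]
We have $A\ge9\varrho^2$, $\|Y\|\le CR$ and $\|JA^{-1}\|\le C$.

The operator $T$ is skew-symmetric for the inner product weighted by $1-h^2A^{-1}$. Thus $G(s)=(s+A+T)^{-1}$ has norm at most $2$ for $\Re s\ge1$ and small $h$. The inequalities $\|Av\|\le\|(s+A)v\|$ and $\|Tv\|\le\frac12\|Av\|+\frac12R_h^2\|v\|$ then give $\|AG(s)\|\le CR^2$. Consequently the $n_h\times n_h$ matrix
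\[
F(s)=1-JG(s)Y
\]
is analytic and satisfies $\|F(s)\|\le CR^3$ for $\Re s\ge1$. If $F(s)v=0$ with $v\ne0$, then $G(s)Yv$ is an eigenvector with eigenvalue $s$. Our hypothesis therefore gives $\det F(s)\ne0$ for $\Re s>1$.

\textbf{The limiting determinant.} For $\Re s\ge1$,
\[
\|J(s+A)^{-1}\|\le C(\Re s)^{-1/2},\qquad \|T(s+A)^{-1}\|\le CR(\Re s)^{-1/2}.
\]
Take $S=C_1R^2$ with $C_1$ large. For $\Re s\ge S$, the Neumann series of $G$ in powers of $T(s+A)^{-1}$ converges geometrically, and $\|1-F\|\le\frac12$. There we define $\Phi_h=n_h^{-1}\operatorname{tr}\log F$ by the power series of the logarithm, so that $|\Phi_h|\le1$.

Expand both series. Each term is a product of copies of $\mathsf C$ and bounded operators acting class by class, whose blocks are norm-continuous in $\theta$. Moving $\mathsf C$ past such an operator changes the product by $o(1)$ in norm, and so does deleting $h^2A^{-1}$. On the set of classes, $\mathsf C$ is the average of two cyclic shifts. For $j<n_h$, every diagonal entry of $\mathsf C^j$ is the mean of $\cos^jy$. Thus, in the limit of normalized traces, $\mathsf C$ is replaced by $\cos y$ and we average over $y$ and $\beta$. Both series converge uniformly in $h$, so
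\begin{equation}\label{eq:szego}
\Phi_h(s)\to\Phi(s)=\frac1{4\pi^2r}\int_0^{2\pi r}\!\!\int_0^{2\pi}\log f\big(s,R\cos y,(\alpha_0,\beta)\big)\,dy\,d\beta\qquad(\Re s\ge S).
\end{equation}

Since $\det F$ has no zeros, $\Phi_h$ continues analytically to $\Re s>1$, with $\Re\Phi_h\le\log(CR^3)$. Apply Harnack's inequality in this half-plane to the nonnegative harmonic function $\log(CR^3)-\Re\Phi_h$. This function is at most $CS\log R$ for $\Re s\ge2$, so its gradient obeys the same bound. By Vitali's theorem, $\Phi'$ continues analytically to $\Re s>2$, with $|\Phi'|\le CR^3$. Cauchy's estimate gives
\begin{equation}\label{eq:polybound}
|\Phi^{(k+1)}(s)|\le C_kR^3\qquad(\Re s\ge3,\ k\ge0).
\end{equation}
It remains to contradict~\eqref{eq:polybound}.

\textbf{Factoring out the resonant root.} Put $\sigma_2=\max\{\sigma(2/\delta_0),\,1+\max_{\mathcal B}\gamma\}$ and
\[
\Sigma=\{s:\ \sigma_1<\Re s<\sigma_2+1,\ |\Im s-R\delta_0|<2\}.
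\]
For $\beta\in\mathcal B$ and $s$ within distance $1$ of $\Sigma$, regard $W$ as a function of $z$ by setting $V=is/z$. Fix a small $c_0\le\delta_0/4$. For large $R$, expansion~\eqref{eq:expand} applies on the disc $|z+\delta(\beta)|\le2c_0$ and reads
\[
W=M(z)+s^{-1}\big(\nu N(z)+zN'(z)\big)+O(R^{-3/2}).
\]
The zero of $M$ is simple. Hence $W$ has exactly one zero $z_\beta(s)$ in $|z+\delta(\beta)|\le c_0$. It is analytic in $s$, we have $|W|\asymp|z-z_\beta(s)|$ on that disc, and $z_\beta(s)=-\delta(1+\gamma/s)+O(R^{-3/2})$. The corresponding speed is
\begin{equation}\label{eq:Vbeta}
V_\beta(s)=\frac{is}{z_\beta(s)}=\frac{s-\gamma(\beta)}{i\delta(\beta)}+O(R^{-1/2}).
\end{equation}

Define $f_0=f/(V_\beta(s)-V)$ for $\beta\in\mathcal B$, and $f_0=f$ otherwise. We claim that
\begin{equation}\label{eq:f0}
cR^{-2}\le|f_0|\le CR\qquad(s\in\Sigma,\ -R\le V\le R).
\end{equation}
If $\beta\in\mathcal B$ and $z=is/V$ lies in the disc $|z+\delta(\beta)|\le c_0$, then $|f|\asymp|W|\asymp|V-V_\beta|/R$, which suffices. Outside that disc $|V-V_\beta|\asymp R$. In all remaining cases it is therefore enough to show that $c/R\le|f|\le CR$.

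The upper bound follows from the definition of $f$. If $|V|\le2|s|/\delta_1$, the lower bound is Lemma~\ref{lem:free}. Otherwise $\delta_0/2\le|z|\le\delta_1/2$ and $\Im z=O(1/R)$, and $M$ has no real zero within $c_0/2$ of $\Re z$. Since $M'\ge c$ on $[-\delta_1,\delta_1]$, we obtain $|M(z)|\ge c$, and~\eqref{eq:expand} gives $|f|\ge c$. This proves~\eqref{eq:f0}.

Thus $f_0$ is analytic and zero-free in $\Sigma$, and $\log|f_0|=O(\log R)$. Let $H(s)$ be the average of $\partial_sf_0/f_0$ over $y$ and $\beta$, with $V=R\cos y$. It is analytic in $\Sigma$. By interior estimates for harmonic functions, $|H^{(k)}|\le C_k\log R$ at distance at least $1$ from $\partial\Sigma$.

\textbf{The branch point.} By Lemma~\ref{lem:free}, $f$ has no zeros with $|V|\le R$, $\Re s>\sigma_2$ and $|\Im s-R\delta_0|<2$. The differentiated formula~\eqref{eq:szego} therefore holds throughout this half-strip. On its intersection with $\Sigma$ we have $\Im V_\beta<0$. With principal square roots,
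\[
\frac1{2\pi}\int_0^{2\pi}\frac{dy}{V_0-R\cos y}=\frac i{\sqrt{R-V_0}\sqrt{R+V_0}}\qquad(\Im V_0<0).
\]
Using this identity and~\eqref{eq:Vbeta}, we find
\begin{equation}\label{eq:singular}
\Phi'(s)=H(s)+\frac{R^{-1/2}}{2\pi r}\int_{\mathcal B}Q_\beta(s)D_\beta(s)^{-1/2}\,d\beta,
\end{equation}
where the functions
\begin{align*}
D_\beta(s)&=\delta\,(R-V_\beta)=R\delta(\beta)+i\big(s-\gamma(\beta)\big)+O(R^{-1/2}),\\
Q_\beta(s)&=iV_\beta'\sqrt{R\delta/(R+V_\beta)}=\big(\delta(\beta)+\delta_0\big)^{-1/2}+O(R^{-1/2})
\end{align*}
are analytic in $\Sigma$.

Put $\epsilon=R^{-1/(4m)}$. On the part of $\Sigma$ where $\Im s<R\delta_0-\epsilon/2$, we have $\Re D_\beta\ge\epsilon/4$ for all $\beta\in\mathcal B$. By analytic continuation,~\eqref{eq:singular} holds on this whole rectangle. It contains the point
\[
s_1=\gamma(\beta_0)+i(R\delta_0-\epsilon),
\]
which has $\Re s_1\ge3$ and distance at least $1$ from $\partial\Sigma$.

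Differentiate~\eqref{eq:singular} $k=24m$ times at $s_1$. By Cauchy's estimate, the derivatives of the remainders in $D_\beta$ and $Q_\beta$ are $O(R^{-1/2})$. Fix $c_1\in(0,1]$ smaller than half of every nonzero number $|\gamma(\beta')-\gamma(\beta_0)|$, $\beta'\in Z$. Where $|D_\beta(s_1)|>c_1$, the differentiated integrand is $O(1)$.

Where $|D_\beta(s_1)|\le c_1$, taking real parts gives $R(\delta(\beta)-\delta_0)\le2$. By~\eqref{eq:order}, $\beta$ is within $CR^{-1/m}$ of some $\beta'\in Z$. Taking imaginary parts and using the choice of $c_1$ gives $\gamma(\beta')=\gamma(\beta_0)$. Hence $\gamma(\beta)-\gamma(\beta_0)=o(\epsilon)$ as $R\to\infty$. Uniformly on this set, the differentiated integrand equals
\[
i^k\prod_{j=0}^{k-1}\big(-\tfrac12-j\big)\,\big(\delta(\beta)+\delta_0\big)^{-1/2}\,
\big[R(\delta(\beta)-\delta_0)+\epsilon\big]^{-k-1/2}\,(1+o(1)).
\]
These values have a common argument up to $o(1)$, so they do not cancel. The set contains the interval $|\beta-\beta_0|\le R^{-2}$, on which the square bracket is at most $2\epsilon$. Therefore
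\[
|\Phi^{(k+1)}(s_1)|\ge cR^{-1/2}R^{-2}\epsilon^{-k}-C\log R=cR^{7/2}-C\log R .
\]
This contradicts~\eqref{eq:polybound} for all $R\ge K$, once $K$ is large.
\end{proof}

\subsection{Convergence at Small P\'eclet Number}

The next result shows that the scale in Theorem~\ref{thm:kolmogorov} is optimal. Its proof does not use the lattice structure.

\begin{theorem}[IDDA Convergence]\label{thm:upper}
Let Assumption~\ref{as:approx} hold and let $\eta=0$. For a smooth reference solution and a continuous initial guess, put $\Omega_0=|\bar\bu|+\sup_t\|\omega\|_\infty+\|\zeta(0)\|_\infty$. There is $C_*=C_*(C_0)$ such that, if $\lambda>0$ and
\begin{equation}\label{eq:newwindow}
C_*\Omega_0^2/\mu\le\lambda\le\mu/(C_*h^2),
\end{equation}
then the IDDA solution is global and $\|d(t)\|_\infty\le C_*e^{-\lambda t/2}\|d(0)\|_\infty$.
\end{theorem}

\begin{proof}
Write~\eqref{eq:error} as $d_t=(\mu\Delta-\lambda)d+\lambda w-\nabla\cdot\mathbf f$. Since $\bv$ is bounded on $L^\infty$, we have $\|\mathbf f\|_\infty\le C(\Omega_0+\|w\|_\infty)\|w\|_\infty$. The estimate $\|\nabla e^{\mu t\Delta}v\|_\infty\le C(\mu t)^{-1/2}\|v\|_\infty$ gives a unique continuous mild solution, which exists as long as it remains bounded.

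Let $X$ be the supremum of $e^{\lambda t/2}\|w\|_\infty$ over an initial time interval, and let $\epsilon=(\Omega_0+X)/\sqrt{\mu\lambda}$. On that interval, Duhamel's formula gives
\begin{align*}
e^{\lambda t/2}\|d\|_\infty&\le\|d(0)\|_\infty+2X+C\epsilon X,\\
e^{\lambda t/2}\osc d&\le2\|d(0)\|_\infty+Ch\sqrt{\lambda/\mu}\,X+C\epsilon X .
\end{align*}
By Assumption~\ref{as:approx}, there is $C_2\ge\frac14+2C_0$ such that
\[
X\le C_2\|d(0)\|_\infty+\big(\tfrac12+C_2h\sqrt{\lambda/\mu}+C_2\epsilon\big)X .
\]
Initially $X\le C_2\Omega_0$. If $C_*$ is large, the factor in parentheses is at most $\frac34$ as long as $X\le5C_2\Omega_0$. In that case $X\le4C_2\|d(0)\|_\infty\le4C_2\Omega_0$. By continuity this bound persists for all time, and the first inequality gives the result.
\end{proof}

\subsection{Consequences and Comparison with AOT}

For $\bar\bu=0$, define the Reynolds number $\Rey=\sup_t\|\omega\|_\infty/\mu$. For~\eqref{eq:kolm} it equals $U/\mu$, a fixed multiple of the Grashof number. Theorems~\ref{thm:kolmogorov}, \ref{thm:upper} and~\ref{thm:AOT}, with a common constant $C_*\ge1$, and Lemma~\ref{lem:generic} give the following.

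\begin{corollary}[Sensor Count]\label{cor:count}
Let Assumptions~\ref{as:kernel}--\ref{as:approx} hold, let $\eta=0$ and $\bar\bu=0$, and fix $B\ge1$. There are $c,K>0$ such that the following hold for all sufficiently small $h$.
\begin{enumerate}
\item[(a)] IDDA with $\lambda=\mu/(C_*h^2)$ recovers every flow with $\Rey\le c/h$, from every guess with $\|\zeta(0)\|_\infty\le c\mu/h$.
\item[(b)] For every $\lambda\in[0,B\mu/h^2]$, IDDA is unstable at the Kolmogorov flow with $\Rey=K/h$. It converges uniformly to that flow only for a meagre set of guesses in $H^{3/2}$.
\item[(c)] AOT with $\lambda=\mu/(C_*h^2)$ recovers the Kolmogorov flow whenever $\Rey\le c/(h^2\log(1/h))$, from every guess with $\|\zeta(0)\|_{C^1}\le U$.
\end{enumerate}
\end{corollary}

Since $N_s=(2\pi/h)^2$, the number of sensors that IDDA needs to handle all flows up to a given Reynolds number has order $\Rey^2$ in this setting. On the flows responsible for the lower bound, AOT needs only $O(\Rey\log\Rey)$.

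\paragraph{Mechanism.} A zero $-\delta$ of $M_\theta$ describes a combination of aliases that vanishes at every sensor and, without viscosity, oscillates at the low frequency $U\delta/h$. Through advection it drives an interpolated error that is larger by a factor of order $1/\delta$, provided the gain is below this frequency. The Laplacian does not preserve the interpolation space, so it returns part of this error to the unobserved component. This produces the term $\nu N/(\delta M')$ in $\gamma$, which exceeds the damping $N'/M'$ for small $\delta$.

\paragraph{Artificial diffusion.} The destabilizing term is proportional to $\mu+\eta$, while the damping is proportional to $\mu$. Take $h\le h_0$ and $\lambda=KU/h$ in Theorem~\ref{thm:current}. With $\eta=0$ the scheme is stable for every $\mu>0$. With $\eta=Uh/(2K)$ it is unstable for all sufficiently small $\mu$. Thus the stabilization proposed in~\cite[Remark 2.8]{WGGH} can have the opposite effect.

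\paragraph{Correcting only the velocity.} For piecewise linear interpolation in Burgers' equation, \cite{WGGH} corrects only the advecting velocity, in order to avoid differentiating a nonsmooth interpolant. The analogous term here is $\bu[\zeta+\tilde d]\cdot\nabla\zeta$. At a uniform current, with $\eta=0$, this variant has the same linearization as AOT. It is therefore stable for every $\lambda>0$, which is a reason to consider it for smooth interpolants too.

\section{Examples of Interpolants}\label{sec:examples}

Under Assumption~\ref{as:kernel}, $p_\theta(0)$ is a positive trigonometric polynomial in $\theta$. The cardinal function of the interpolation therefore decays exponentially. Expanding $I_hv$ in translates of this function gives
\[
\|v-I_hv\|_\infty\le\|1-I_h1\|_\infty\|v\|_\infty+C\osc v,\qquad \|1-I_h1\|_\infty\le2(1-a(0)).
\]
So Assumption~\ref{as:approx} holds whenever $a(0)\ge7/8$.

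\subsection{Bicubic Splines}

\begin{proposition}
Assumptions~\ref{as:kernel}--\ref{as:approx} hold for $q=1$ and tensor-product cubic spline interpolation along the axes of $\Gamma$.
\end{proposition}

\begin{proof}
In lattice coordinates, $\hat\phi$ is a product of two factors $(\sin(t/2)/(t/2))^4$. This gives Assumption~\ref{as:kernel} and $a(0)=1$.

Put $\varphi=\alpha/\sqrt2\in(0,\pi)$ and $\psi=\beta/\sqrt2$. The four cubic B-splines that do not vanish on $[0,1]$ are
\[
B_{-1}=\tfrac16(1-t)^3,\quad B_0=\tfrac16(3t^3-6t^2+4),\quad B_1(t)=B_0(1-t),\quad B_2=\tfrac16t^3 .
\]
The path of integration in~\eqref{eq:realspace} is the diagonal of a lattice cell, and $i/(e^{2i\varphi}-1)=e^{-i\varphi}/(2\sin\varphi)$. Hence $M_\theta(0)$ and $N_\theta(0)$ are positive multiples of $\sum_{j,k}g_{jk}e^{i(j+k-1)\varphi+i(j-k)\psi}$, where $g_{jk}$ is $\int_0^1B_jB_k$ and $-\int_0^1(B_j''B_k+B_jB_k'')$, respectively. These matrices are
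\[
\frac1{5040}\begin{pmatrix}20&129&60&1\\129&1188&933&60\\60&933&1188&129\\1&60&129&20\end{pmatrix},\qquad
\frac1{60}\begin{pmatrix}-4&-13&-12&-1\\-13&44&11&-12\\-12&11&44&-13\\-1&-12&-13&-4\end{pmatrix}.
\]
With $u=\cos\varphi$ and $v=\cos\psi$, the two sums are $P_1/630$ and $2P_2/15$, where
\begin{align*}
P_1&=20u^3+129u^2v+60uv^2+v^3+252u+168v,\\
P_2&=-4u^3-13u^2v-12uv^2-v^3+20u+10v .
\end{align*}
On $[-1,1]^2$ we have $\partial_vP_1\ge48$, so the minimum in $v$ is attained only at $v=-1$. The cubic $P_1(u,-1)=20u^3-129u^2+312u-169$ is increasing on $[-1,1]$ and has its zero $u_*$ in $(0.7,0.8)$. Finally,
\[
P_2(u_*,-1)=-4u_*^3+13u_*^2+8u_*-9\ge9u_*^2+8u_*-9>0 .
\]
Assumption~\ref{as:res} follows with $\alpha_*=\sqrt2\arccos u_*$.
\end{proof}

\subsection{Compactly Supported Radial Basis Functions}

\begin{proposition}
Let $\phi(\bx)=(1-|\bx|/\rho)_+^4(1+4|\bx|/\rho)$. For every $\rho>0$, Assumptions~\ref{as:kernel} and~\ref{as:res} hold for all $q\ge q_0(\rho)$. Assumption~\ref{as:approx} holds when $\rho$ exceeds an absolute constant.
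\end{proposition}

\begin{proof}
Wendland's two-sided estimate~\cite[Theorem 10.35]{Wendland} gives $\hat\phi(\xi)\asymp\rho^2(1+\rho|\xi|)^{-5}$. This implies Assumption~\ref{as:kernel} and $1-a(0)=O(\rho^{-5})$. It also gives $a(\xi)\asymp(1+|\xi|)^{-5}$. Here and below, constants depend on $\rho$ but not on $q$.

Let $0<\alpha\le\alpha_1:=r^{-9/2}$. The aliases with $\xi_1=\alpha$ are $(\alpha,\beta+2\pi rj)$, $j\in\Z$, and one of them has $\pi r\le|\xi_2|\le3\pi r$. All other aliases have $|\xi_1|\ge\pi/r$. Therefore, for every $\beta$,
\[
M_\theta(0)\ge cr^{-5}/\alpha-Cr,\qquad N_\theta(0)\ge cr^{-3}/\alpha-Cr,\qquad M_{(\alpha,0)}(0)\ge c/\alpha-Cr .
\]
The first bound is positive for small $\alpha$. For large $q$, the other two are positive throughout $(0,\alpha_1]$. It suffices to find $\beta$ with $M_{(\alpha_1,\beta)}(0)<0$, since we can then take $\alpha_*$ to be the first positive zero of $\min_\beta M_{(\alpha,\beta)}(0)$.

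Fix a small $t_0\in(0,1)$, and choose $t\in\ell\Z$ with $|t-t_0|\le\ell$. Take $\beta=tq$. The alias class of $(\alpha_1,\beta)$ consists of the points
\[
\xi=(\alpha_1-t,0)+\ell\,(m_1+qm_2,\ qm_1-m_2),\qquad m\in\Z^2 .
\]
Let $q\to\infty$. The distance from $\beta$ to $2\pi r\Z$ is at least $t_0r/2$, so the terms with $\xi_1=\alpha_1$ contribute at most $C(t_0r)^{-5}/\alpha_1=o(1)$. The other terms with $|m|\ge\sqrt r$ contribute $O(r\cdot r^{-3/2})=o(1)$. For $|m|<\sqrt r$ we have $\xi_1=-t_0+2\pi m_2+o(1)$ uniformly. Among these terms, those with $m_2>0$ sum to at most $1$. Those with $m_2\le0$ are negative, and the term $m=0$ is at most $-c/t_0$. Thus $M_{(\alpha_1,\beta)}(0)\le1-c/t_0+o(1)$, which is negative if $t_0$ was chosen small enough.
\end{proof}

\section{Limitations and Open Questions}\label{sec:limits}

The instability proofs use a periodic sensor lattice with one of the orientations above. They exclude better general guarantees for IDDA, but they do not decide stability for the quasi-random networks tested in~\cite{WGGH}. They do not contradict the convergence theorem of that paper, whose Lipschitz hypothesis fails for advection. We have not estimated the constants $K$, $h_0$ and $q_0$.

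Theorem~\ref{thm:current} is sharp in order when $\eta=O(\mu)$. For larger $\eta$, its two bounds differ by a factor of order $\sqrt{1+\eta/\mu}$. Theorem~\ref{thm:kolmogorov} treats bounded ranges of the P\'eclet number and gains $O(\mu/h^2)$, so the $\Rey^2$ lower bound is not asserted for arbitrarily large gains. The meagre set in Lemma~\ref{lem:generic} may contain symmetric guesses such as $\zeta(0)=0$. The long-time behavior of the solutions that fail to converge remains open.

\section{Summary and Conclusions}\label{sec:summary}

For spline and radial basis interpolation on the tilted lattices studied here, the $O(h^2)$ gain threshold of IDDA does not extend to the Navier--Stokes equations. Without artificial diffusion, a uniform current at large P\'eclet number requires a gain of order $U/h$. If the gain is limited to $O(\mu/h^2)$, the worst-case sensor count has order $\Rey^2$, although AOT recovers the flows that force this bound with $O(\Rey\log\Rey)$ sensors. The loss comes from the interaction of aliasing with diffusion, and artificial diffusion of the discrepancy can make it worse.

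\appendix
\section{Convergence of AOT with the Same Observations}\label{sec:AOT}

The theorem of~\cite{AOT} uses velocity data. To compare the methods on equal terms, we prove the version needed for point values of vorticity.

\begin{theorem}[AOT Convergence]\label{thm:AOT}
Let Assumption~\ref{as:approx} hold, let $h\le1/2$, and put $\Omega_1=\sup_t\|\omega\|_{C^1}+\|\zeta(0)\|_{C^1}$. There is $C_*=C_*(C_0)$ such that, if $\lambda>0$ and $C_*\Omega_1\log(1/h)\le\lambda\le\mu/(C_*h^2)$, then the AOT error satisfies $\|d(t)\|_\infty\le C_*\Omega_1e^{-\lambda t/4}$.
\end{theorem}

\begin{proof}
The error equation is
\[
d_t+\bu[\zeta]\cdot\nabla d-\mu\Delta d+\lambda d=\lambda(d-I_hd)-\bv[d]\cdot\nabla\omega .
\]
Splitting the Biot--Savart integral at distance $h$ gives
\begin{equation}\label{eq:log}
\|\nabla\bu[\zeta]\|_\infty\le C\big(\|\zeta\|_\infty\log(1/h)+h\|\nabla\zeta\|_\infty\big).
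\end{equation}
For large $C_*$ this is initially at most $\lambda/4$. Work on a time interval on which $\|\nabla\bu[\zeta]\|_\infty\le\lambda/2$.

Let $v$ solve the homogeneous advection--diffusion equation with this drift, and let $t'$ be the time elapsed from its initial value $v_0$. Both $e^{-\lambda t'}|\nabla v|^2$ and $v^2+2\mu t'e^{-\lambda t'}|\nabla v|^2$ are subsolutions. The maximum principle gives
\[
\|v\|_\infty\le\|v_0\|_\infty,\qquad
\|\nabla v\|_\infty\le e^{\lambda t'/2}\min\big\{\|\nabla v_0\|_\infty,\ (2\mu t')^{-1/2}\|v_0\|_\infty\big\}.
\]
We may assume $C_0\ge1$. Put $X_0=\sup e^{\lambda t/4}\|d\|_\infty$, $X_1=h\sup e^{\lambda t/4}\|\nabla d\|_\infty$ and $X=\frac12X_0+C_0X_1$. For large $C_*$, the right side of the error equation has norm at most $\lambda Xe^{-\lambda t/4}$. Duhamel's formula gives
\[
X_0\le\Omega_1+\tfrac43X,\qquad X_1\le\Omega_1+Ch\sqrt{\lambda/\mu}\,X .
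\]
Hence $X\le C\Omega_1$ when $C_*$ is large. Estimate~\eqref{eq:log} now gives $\|\nabla\bu[\zeta]\|_\infty\le C\Omega_1\log(1/h)\le\lambda/4$, so the bounds extend to all time by continuity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOT} A. Azouani, E. Olson, and E. S. Titi, \emph{Continuous data assimilation using general interpolant observables}, J. Nonlinear Sci., 24 (2014), pp. 277--304.

\bibitem{BC} D. C. Barnes and L. Chac\'on, \emph{Finite spatial-grid effects in energy-conserving particle-in-cell algorithms}, arXiv:1910.10833, 2019.

\bibitem{Carlson} E. Carlson, \emph{A study of varying strengths of enforcing correction to data in data assimilation schemes}, arXiv:2612.44010, 2026.

\bibitem{CFMV} E. Carlson, A. Farhat, V. R. Martinez, and C. Victor, \emph{On the nudging approach to continuous data assimilation in the limit of infinite error feedback gain}, arXiv:2408.02646, 2024.

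\bibitem{COT} E. Celik, E. Olson, and E. S. Titi, \emph{Spectral filtering of interpolant observables for a discrete-in-time downscaling data assimilation algorithm}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp. 1118--1142.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Hirschman} I. I. Hirschman, Jr., \emph{The spectra of certain Toeplitz matrices}, Illinois J. Math., 11 (1967), pp. 145--159.

\bibitem{KMS} M. Kac, W. L. Murdock, and G. Szeg\H{o}, \emph{On the eigenvalues of certain Hermitian forms}, J. Rational Mech. Anal., 2 (1953), pp. 767--800.

\bibitem{KM} R. Krechetnikov and J. E. Marsden, \emph{Dissipation-induced instabilities in finite dimensions}, Rev. Mod. Phys., 79 (2007), pp. 519--553.

\bibitem{Langdon} A. B. Langdon, \emph{Effects of the spatial grid in simulation plasmas}, J. Comput. Phys., 6 (1970), pp. 247--267.

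\bibitem{Marchioro} C. Marchioro, \emph{An example of absence of turbulence for any Reynolds number}, Comm. Math. Phys., 105 (1986), pp. 99--106.

\bibitem{OT} E. Olson and E. S. Titi, \emph{Determining modes for continuous data assimilation in 2D turbulence}, J. Stat. Phys., 113 (2003), pp. 799--840.

\bibitem{Temam} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.

\bibitem{TV} E. S. Titi and C. Victor, \emph{On the inadequacy of nudging data assimilation algorithms for non-dissipative systems}, arXiv:2411.08273, 2024.

\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem{WGGH} T. Wu, H. Godinez, V. Gyrya, and J. M. Hyman, \emph{Interpolated discrepancy data assimilation for PDEs with sparse observations}, arXiv:2510.24944, 2025.

\end{thebibliography}
\end{document}
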